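# A Short Proof of Fujishige's Characterization of the Faces of a Base Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a submodular function on a lattice $\mathcal D$ of subsets of a finite set $E$, with $\emptyset,E\in\mathcal D$ and $f(\emptyset)=0$. The nonempty faces of the base polyhedron of $f$ correspond to certain sublattices of $\mathcal D$, which Fujishige characterized by three conditions. We give a short, self-contained proof of his theorem. The essential step is to find, for a connected system, a base that satisfies every nontrivial inequality strictly. We obtain it by induction, merging two arbitrary elements and then dividing their joint value. No duality, poset representation or polyhedral theory enters the proof of the characterization. Fujishige's formulas for the closure of a sublattice on which $f$ is modular, and for the dimension of its face, also follow.

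## 1. Introduction

Throughout, $E$ is a nonempty finite set, and $\mathcal D\subseteq 2^E$ contains $\emptyset$ and $E$ and is closed under union and intersection. A *submodular system* $(\mathcal D,f)$ on $E$ is given by a function $f:\mathcal D\to\mathbb R$ with $f(\emptyset)=0$ and

$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad(X,Y\in\mathcal D).\tag{1.1}$$

We call $f$ *modular* on a sublattice if equality holds for all $X,Y$ in that sublattice. For $x\in\mathbb R^E$ write $x(X)=\sum_{e\in X}x(e)$. The *bases* of the system are the points of the *base polyhedron*

$$B(f)=\{x\in\mathbb R^E\mid x(E)=f(E),\ x(X)\le f(X)\text{ for all }X\in\mathcal D\}.\tag{1.2}$$

Put

$$\mathcal D(x)=\{X\in\mathcal D\mid x(X)=f(X)\},\qquad \mathbf D=\{\mathcal D(x)\mid x\in B(f)\}.\tag{1.3}$$

The members of $\mathcal D(x)$ are said to be *tight* at $x$. As for any polyhedron, the families in $\mathbf D$ index the nonempty faces, so characterizing the faces means deciding which sublattices belong to $\mathbf D$. Fujishige did this in [6, Theorem 3.13], and that is the theorem we reprove. We do not need the assumption in [6, Section 3] that $\mathcal D$ is simple, that is, separates the elements of $E$.

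The difficulty lies in showing that a connected system has a base at which only $\emptyset$ and $E$ are tight. In [6] this is done by linear programming duality and repeated uncrossing. The simplest earlier proof that we know for general $\mathcal D$ is an exchange argument presented by Fløystad and Manchon [3, Section 3], who base it on Fujishige's book [7, Theorem 3.36]. For $\mathcal D=2^E$ there are also short proofs through the greedy algorithm (see Shapley [9] and Bach [1, Section 3]). We replace these arguments by an induction whose step is a single application of (1.1).

Section 2 fixes the notation and proves two standard facts. Section 3 contains the induction, the characterization and its corollary. Section 4 compares the proof with earlier ones and identifies the borrowed ideas.

## 2. Definitions and Preliminaries

### Sublattices and Chains

Every *sublattice* of $\mathcal D$ is understood to contain $\emptyset$ and $E$. By a *chain* we mean a sequence

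$$C:\ \emptyset=S_0\subsetneq S_1\subsetneq\cdots\subsetneq S_k=E\tag{2.1}$$

of members of $\mathcal D$. Its *blocks* are the sets $T_i=S_i-S_{i-1}$. A set is *compatible with* $C$ if it is a union of blocks. A vector $x\in\mathbb R^E$ *fits* $C$ if $x(S_i)=f(S_i)$ for all $i$. This prescribes each $x(T_i)$, so

$$\text{two vectors that fit }C\text{ agree on every set compatible with }C.\tag{2.2}$$

For $X\in\mathcal D$ define

$$X_i=(X\cap S_i)\cup S_{i-1}\qquad(i=1,\dots,k).\tag{2.3}$$

Then $S_{i-1}\subseteq X_i\subseteq S_i$, and $X$ is compatible with $C$ exactly when $X_i\in\{S_{i-1},S_i\}$ for all $i$.

If $C$ is a maximal chain of a sublattice $\mathcal D_0$, every $X\in\mathcal D_0$ is compatible with $C$, because each $X_i$ lies in $\mathcal D_0$. The blocks are then the classes of elements that no member of $\mathcal D_0$ separates. This is the partition denoted by $\Pi(\mathcal D_0)$ in [6].

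### Minors and Connectedness

The $i$-th *minor* of $C$, written $(\mathcal D,f)\cdot S_i/S_{i-1}$ in [6], is the submodular system on $T_i$ with function

$$f_i(Z-S_{i-1})=f(Z)-f(S_{i-1})\qquad(Z\in\mathcal D,\ S_{i-1}\subseteq Z\subseteq S_i).\tag{2.4}$$

A system $(\mathcal D,f)$ is *connected* if $f(X)+f(Y)>f(E)$ whenever $X,Y\in\mathcal D$ are nonempty and complementary. We call a base $x$ *strict* if $\mathcal D(x)=\{\emptyset,E\}$.

### Preliminary Results

The first lemma translates between sublattices and faces. It is not used in the proof of the characterization. For $\mathcal A\subseteq\mathcal D$ put

$$F(\mathcal A)=\{x\in B(f)\mid \mathcal A\subseteq\mathcal D(x)\}.\tag{2.5}$$

The nonempty faces of $B(f)$ are exactly the nonempty sets of this form [8, Section 8.3].

**Lemma 2.1.** *Each member of $\mathbf D$ is a sublattice, and $F$ is an anti-isomorphism from $\mathbf D$ onto the set of nonempty faces of $B(f)$, both ordered by inclusion.*

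**Proof:** For a base $x$, the function $f-x$ is nonnegative and submodular, so its zeros form a sublattice.

In a nonempty face $F(\mathcal A)$ choose $x$ with $\mathcal D(x)$ minimal. For every $y$ in the face, $\mathcal D((x+y)/2)=\mathcal D(x)\cap\mathcal D(y)$, whence $\mathcal D(x)\subseteq\mathcal D(y)$. Thus $F(\mathcal A)=F(\mathcal D(x))$.

Finally, every base $y$ lies in $F(\mathcal D(y))$. Hence, for bases $x$ and $y$, we have $F(\mathcal D(y))\subseteq F(\mathcal D(x))$ if and only if $\mathcal D(x)\subseteq\mathcal D(y)$. Q.E.D.

**Lemma 2.2.** *Let $x\in\mathbb R^E$ fit a chain $C$, and put $g=f-x$.*

(a) *For every $X\in\mathcal D$ we have $g(X)\ge\sum_{i=1}^k g(X_i)$.*

(b) *If $C$ is a maximal chain of a sublattice $\mathcal D_0$ on which $f$ is modular, then $g=0$ on $\mathcal D_0$.*

**Proof:** Since $g(S_{i-1})=0$, submodularity applied to $X\cap S_i$ and $S_{i-1}$ gives

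$$g(X\cap S_i)-g(X\cap S_{i-1})\ge g(X_i).\tag{2.6}$$

Summing over $i$ proves (a). In (b), for $X\in\mathcal D_0$, each inequality (2.6) is an equality, and each $g(X_i)$ is zero because $X_i\in\{S_{i-1},S_i\}$. Q.E.D.

## 3. The Characterization of Faces

We begin with the connected case, which is [6, Theorem 3.8].

**Theorem 3.1.** *A submodular system has a strict base if and only if it is connected.*

**Proof:** *"If" part.* We use induction on $|E|$. For $|E|=1$, the vector with $x(E)=f(E)$ is a strict base.

Otherwise, take any two distinct elements $u,v$. Let $\mathcal D'$ consist of the members of $\mathcal D$ that contain both or neither. With $u$ and $v$ regarded as one element, the restriction of $f$ to $\mathcal D'$ is a submodular system on $|E|-1$ elements. It is connected, since its complementary pairs are complementary pairs of $\mathcal D$. So it has a strict base. Give the value of the merged element to $u$, and $0$ to $v$. This yields $y\in\mathbb R^E$ such that $g=f-y$ is zero on $\emptyset$ and $E$ and positive on the rest of $\mathcal D'$.

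The members of $\mathcal D-\mathcal D'$ form two families,

$$\mathcal U=\{X\in\mathcal D\mid u\in X,\ v\notin X\},\qquad \mathcal V=\{Y\in\mathcal D\mid v\in Y,\ u\notin Y\}.$$

For $X\in\mathcal U$ and $Y\in\mathcal V$, both $X\cup Y$ and $X\cap Y$ lie in $\mathcal D'$, so

$$g(X)+g(Y)\ \ge\ g(X\cup Y)+g(X\cap Y)\ \ge\ 0.\tag{3.1}$$

The second inequality is strict unless $X\cup Y=E$ and $X\cap Y=\emptyset$. In that case the first is strict, by connectedness. Thus $-g(Y)<g(X)$ for every such pair, and there is a real $t$ with

$$\max_{Y\in\mathcal V}\bigl(-g(Y)\bigr)<t<\min_{X\in\mathcal U}g(X),\tag{3.2}$$

where $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.

Obtain $x$ from $y$ by adding $t$ at $u$ and subtracting $t$ at $v$. Then $f-x$ equals $g$ on $\mathcal D'$, equals $g-t>0$ on $\mathcal U$, and equals $g+t>0$ on $\mathcal V$. Hence $x$ is a strict base.

*"Only if" part.* If $x$ is a strict base and $X,Y\in\mathcal D$ are nonempty and complementary, then $f(X)+f(Y)>x(X)+x(Y)=f(E)$. Q.E.D.

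**Lemma 3.2.** *If all minors of a chain $C$ are connected, there is a base $x$ fitting $C$ such that every member of $\mathcal D(x)$ is compatible with $C$.*

**Proof:** On each block $T_i$, let $x$ be a strict base of the $i$-th minor. By (2.4), $x$ fits $C$, and $g=f-x$ is positive on every $Z\in\mathcal D$ with $S_{i-1}\subsetneq Z\subsetneq S_i$. So the terms $g(X_i)$ in Lemma 2.2(a) are nonnegative, and they all vanish only when $X$ is compatible with $C$. Therefore $g(X)\ge0$ for all $X\in\mathcal D$, with strict inequality when $X$ is not compatible. Q.E.D.

We can now prove the characterization.

**Theorem 3.3** (Fujishige [6, Theorem 3.13]). *Let $\mathcal D_0$ be a sublattice of $\mathcal D$ containing $\emptyset$ and $E$. Let $C$ be any maximal chain of $\mathcal D_0$, and let $b$ be any vector fitting $C$. Then $\mathcal D_0\in\mathbf D$ if and only if*

(i) *$f$ is modular on $\mathcal D_0$;*

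(ii) *every minor of $C$ is connected; and*

(iii) *every $X\in\mathcal D$ that is compatible with $C$ and satisfies $b(X)=f(X)$ belongs to $\mathcal D_0$.*

**Proof:** *"If" part.* By (ii) there is a base $x$ as in Lemma 3.2. By (i) and Lemma 2.2(b), $\mathcal D_0\subseteq\mathcal D(x)$. Conversely, every $X\in\mathcal D(x)$ is compatible with $C$. Thus $b(X)=x(X)=f(X)$ by (2.2), and $X\in\mathcal D_0$ by (iii). Hence $\mathcal D_0=\mathcal D(x)$.

*"Only if" part.* Let $\mathcal D_0=\mathcal D(x)$ for a base $x$. Then $f=x$ on $\mathcal D_0$, which gives (i). Both $x$ and $b$ fit $C$, so (2.2) gives (iii). By maximality of $C$, no tight set lies strictly between $S_{i-1}$ and $S_i$. The restriction of $x$ to $T_i$ is therefore a strict base of the $i$-th minor, and Theorem 3.1 gives (ii). Q.E.D.

Since $C$ and $b$ were arbitrary, the three conditions hold for one choice exactly when they hold for all choices. In [6], $b$ is also required to be a base of the restriction of $f$ to $\mathcal D_0$. Under (i) this is automatic, by Lemma 2.2(b). The proof of the characterization is thus complete.

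For the corollary we recall the decomposition into components. Suppose that $U,V\in\mathcal D$ are complementary and $f(U)+f(V)=f(E)$. For $X\in\mathcal D$, two applications of (1.1) give

$$f(X)+f(U)+f(V)\ge f(X\cap U)+f(X\cup U)+f(V)\ge f(X\cap U)+f(X\cap V)+f(E).$$

Together with (1.1) for $X\cap U$ and $X\cap V$, this yields $f(X)=f(X\cap U)+f(X\cap V)$. Repeated splitting therefore partitions $E$ into sets $U_1,\dots,U_s\in\mathcal D$ such that the restriction of the system to the subsets of each $U_j$ is connected and

$$f(X)=\sum_{j=1}^s f(X\cap U_j)\qquad(X\in\mathcal D).\tag{3.3}$$

These restrictions are the *connected components*. We shall not need their uniqueness.

**Corollary 3.4** ([6, Corollaries 3.11 and 3.15]). *Let $f$ be modular on a sublattice $\mathcal D_1$ with maximal chain $C$. Let $P^*$ be the partition of $E$ given by the connected components of the minors of $C$. Then some base fits $C$, and for any such base $b$ the family*

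$$\mathcal D_2=\{X\in\mathcal D\mid X\text{ is a union of members of }P^*,\ b(X)=f(X)\}\tag{3.4}$$

*belongs to $\mathbf D$. Moreover, $F(\mathcal D_1)=F(\mathcal D_2)$, and this face has dimension $|E|-|P^*|$.*

**Proof:** Refine $C$ to a chain $C^*$ by adding the ground sets of the components of each minor one at a time. By (3.3), the minors of $C^*$ are exactly these components. Let $x$ be the base that Lemma 3.2 gives for $C^*$. In particular, $x$ fits $C$.

Every base $y$ fitting $C$ also fits $C^*$. Indeed, $y(U)\le f_i(U)$ for each $U\in P^*$ contained in $T_i$. By (3.3) these inequalities sum to the equality $y(T_i)=f_i(T_i)$, so each is an equality. By (2.2), $y$ and $x$ therefore agree on all unions of members of $P^*$, and these include all members of $\mathcal D(x)$.

Taking $y=b$ gives $\mathcal D_2=\mathcal D(x)\in\mathbf D$. Taking $y\in F(\mathcal D_1)$ gives $F(\mathcal D_1)\subseteq F(\mathcal D_2)$. The reverse inclusion holds because $\mathcal D_1\subseteq\mathcal D(x)$ by Lemma 2.2(b).

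The vectors fitting $C^*$ form an affine space $A$ of dimension $|E|-|P^*|$, which contains the face. The constraints tight at $x$ hold with equality throughout $A$. Hence the face contains a neighbourhood of $x$ in $A$, and has the same dimension as $A$. Q.E.D.

## 4. Remarks on the Construction and Related Work

The proof is constructive. For a chain with $k$ connected minors, it builds the base of Lemma 3.2 in $|E|-k$ splitting steps. In each step, the bounds in (3.2) come from minimizing the submodular function $g$ over $\mathcal U$ and over $\mathcal V$, and both families are closed under union and intersection. Any pair $u,v$ and any $t$ in the interval will do.

The simplification is mainly in Theorem 3.1, for which the earlier routes are as follows.

- The proof in [6] supposes that a nontrivial set is tight at every base. It takes a rational dual certificate of this and uncrosses its support into a chain. It therefore needs both duality and termination of the uncrossing.
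- The proof in [3, Lemma 3.4, Proposition 3.5 and Corollary 3.6] first constructs a base greedily. It shows that the sets tight at all bases form a lattice, and considers the smallest such set containing each element. An exchange at a suitably generic base shows that, for a connected system, this lattice is complemented and hence trivial. A strict base is then obtained by avoiding finitely many proper faces. (The preprint [3] has since been substantially rewritten as [4].)
- For $\mathcal D=2^E$ one can average the greedy vertices, which gives the Shapley value [9]. This does not suffice on a general lattice. The system with $E=\{1,2\}$, $\mathcal D=\{\emptyset,\{1\},E\}$ and $f=0$ is connected, but its only vertex, $0$, is not strict. Unbounded directions must be treated as well.

Our induction needs no initial base, no structure on the tight sets and no genericity argument, and it treats bounded and unbounded polyhedra alike. After it, the single inequality of Lemma 2.2(a) shows both that the assembled vector is a base and that its tight sets are compatible with the chain.

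The statements proved here are Fujishige's, as is the plan of assembling strict bases of the minors along a chain. Lemma 2.2 is the familiar telescoping argument behind the greedy algorithm of Edmonds [2] and Shapley [9]. Merging elements is the aggregation and shrinking of [6], and it is well known that bases of an aggregated system lift to bases. Choosing one variable between pairwise consistent bounds is the Fourier–Motzkin, or Hahn–Banach, step. Checking such bounds by submodularity is familiar from inductive proofs of Frank's separation theorem [5]. What we add, and have not found in the literature, is the observation in (3.1) that strictness lifts too, because the only pairs that could obstruct it are those excluded by connectedness.
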